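\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\title{On the Size of Approximate Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor polynomial in the dimension, how many bits it can take to write down an approximate critical point. Fix a degree $d\geq3$ and a scalar $\theta\in(0,1)$, and consider the $n$-variate polynomials of degree $d$ that have coefficients in $\{-1,0,1\}$ and have a critical point. For all of them, the gradient at the origin has norm at most $\sqrt n$. We first construct, for all large $n$, such a polynomial for which every point with gradient norm at most $\theta\sqrt n$ requires $(d-1)^n/(\log n)^{O(1)}$ bits, whether it is written with fractions or in floating point. We then show that $O(n^2(d-1)^n\log n)$ bits always suffice, even for gradient norm $2^{-(d-1)^n}$. For cubics, the exponential rate is therefore exactly $2^n$; the previous lower bound, due to Ahmadi and Hall, was of order $2^{n/8}$ and required $\theta\leq 1/4$. Our upper bound comes from a B\'ezout theorem over the reals for gradients: the real critical points of any $n$-variate polynomial of degree $d$ form at most $(d-1)^n$ connected components, with no nondegeneracy assumption.
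\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{critical point} of a polynomial $p:\R^n\to\R$ is a real solution of the system $\nabla p(x)=0$. Such solutions are usually irrational, so algorithms return a rational point at which the gradient is merely small. Before asking how quickly such a point can be found, one should ask how long it is, since no algorithm runs in less time than it takes to print its output.

\citet[Theorem~4]{AH} recently showed that this is a real obstacle. They gave $n$-variate cubics with coefficients in $\{-1,0,1\}$ that have a critical point, but for which every rational point with gradient norm at most $\sqrt n/4$ has $2^{\Omega(n)}$ bits. Their proof gives about $2^{n/8}$ bits. They also noted that the origin always achieves gradient norm at most $\sqrt n$. This leaves two questions. At what accuracy does the obstruction set in, and how severe can it be?

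For the second question, B\'ezout's theorem suggests an answer. If $p$ has degree $d$, then $\nabla p=0$ has at most $(d-1)^n$ isolated complex solutions, and the same number governs their magnitude. There are reasons to doubt this answer in both directions. On the one hand, approximate solutions can be far smaller than exact ones, and the construction of \citet{AH} spends half of its variables on multipliers. On the other hand, B\'ezout's theorem fails over the reals: the number of isolated real solutions of a system can exceed the product of the degrees \citep[Chapter~13]{Fulton}. The general bounds of real algebraic geometry accordingly grow exponentially faster than $(d-1)^n$. We show that $(d-1)^n$ is nevertheless the correct rate, and that it is reached at every fixed fraction of the trivial accuracy $\sqrt n$.

\subsection{Outline, contributions, and related literature}

After the definitions of Section~\ref{sec:prelim}, we prove the lower bound in Section~\ref{sec:lower}. For fixed $d\geq3$ and $\theta\in(0,1)$ and all large $n$, Theorem~\ref{thm:lower} gives a polynomial of degree $d$ with coefficients in $\{-1,0,1\}$ that has a critical point, and whose $\theta\sqrt n$-approximate critical points all require $(d-1)^n/(\log n)^{O(1)}$ bits. The bound also applies to floating-point numbers in any base, even if their exponents are free of charge.

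In Section~\ref{sec:upper}, we show that the rate $(d-1)^n$ cannot be improved. Theorem~\ref{thm:upper} states that the real critical points of a polynomial of degree $d$ form at most $(d-1)^n$ connected components. For fixed $d$ and integer coefficients bounded by $H$, each component contains a point whose norm has logarithm $O(n(d-1)^n\log(2nH))$. The main step is Lemma~\ref{lem:rule}, a multiplier rule for optimization over the set of critical points that needs no constraint qualification. Corollary~\ref{cor:main} combines the two theorems.

We close this section with the closest earlier work. Solutions of exponential size are familiar in semidefinite programming \citep{PT} and polynomial optimization \citep{AZ,BDH}, and the standard examples use repeated squaring. We use a variant of the squaring recurrence of \citet{AH}, and their way of analyzing it, but only on $O(\log\log n)$ variables. The remaining variables form a polynomial $\sum_i\pm y_i^{d-1}y_{i+1}$, which singularity theorists would call of chain type \citep{KrSk}. A separate line of work studies the complexity of \emph{finding} approximate critical points when short ones are known to exist; see, e.g., \citet{HZ}, \citet[Section~4]{AH}, and \citet{KMN}.

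Upper bounds for critical points can be obtained by treating $\nabla p=0$ as an arbitrary system of degree $d-1$. The theorem of \citet{Milnor} then gives at most $(d-1)(2d-3)^{n-1}$ components, which is of order $3^n$ for cubics. Explicit bounds on magnitudes are given by \citet{BR} and \citet{JPT}; for quadratic equations, the exponent in the latter is of order $n4^n$. Critical points in two variables are counted by \citet{Durfee}. We are not aware of an earlier proof of the bound $(d-1)^n$ in general dimension that allows the complex critical set to have positive dimension.

Our proof relies on a theorem of \citet{AC} on monodromy. The idea of using that theorem to constrain a complex critical set is due to \citet{Le}. \citet{Massey} expressed monodromy traces through Euler characteristics of slices of the critical set, and the first half of our proof of Lemma~\ref{lem:rule} is a version of that computation. To reach the real critical points, we combine it with a parity argument in the spirit of \citet{Sullivan} and with the perturbed resultants of \citet{Canny}.

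\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. Throughout, $d\geq3$ is the degree and
\[
D=d-1.
\]
Critical points are real unless we call them complex.

\begin{definition}[$\epsilon$-approximate critical point]
For $\epsilon>0$, a point $x\in\R^n$ is an \emph{$\epsilon$-approximate critical point} of $p$ if $\|\nabla p(x)\|\leq\epsilon$.
\end{definition}

The \emph{size} of a rational point is the total number of bits in the numerators and denominators of its coordinates. A \emph{floating-point number} in an integer base $\beta\geq2$ is a number $\mu\beta^k$ with $\mu,k\in\mathbb Z$, and $\mu$ is its \emph{mantissa}.

\begin{definition}[Worst-case size]
We let $S_d(n,\epsilon)$ be the least $S$ with the following property: every $n$-variate polynomial of degree $d$ that has coefficients in $\{-1,0,1\}$ and has a critical point also has a rational $\epsilon$-approximate critical point of size at most $S$.
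\end{definition}

The entries of $\nabla p(0)$ are coefficients of $p$. Hence $S_d(n,\epsilon)=O(n)$ whenever $\epsilon\geq\sqrt n$.

\section{Lower Bound on the Size of Approximate Critical Points}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix an integer $d\geq3$ and a scalar $\theta\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $n$, there exists an $n$-variate polynomial $p$ of degree $d$ for which
\begin{enumerate}[(i)]
\item every coefficient of $p$ is $-1$, $0$, or $1$,
\item $p$ has a critical point,
\item every $\theta\sqrt n$-approximate critical point of $p$ has two coordinates $\xi,\xi'$ with
\[
\xi\geq2^{E}\quad\text{and}\quad 1<\frac{\xi'}{\xi}\leq1+2^{-E},
\qquad\text{where } E=\frac{(d-1)^n}{(\log n)^{C}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:float}
The first inequality in $(iii)$ shows that every rational $\theta\sqrt n$-approximate critical point has size at least $E$. It also shows that every rational point within distance $2^{E-1}$ of a critical point has size at least $E-1$.

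The second inequality rules out floating point. If $\xi=\mu\beta^k$ and $\xi'=\mu'\beta^{k'}$, then $\xi'-\xi$ is a positive integer multiple of $\beta^{\min\{k,k'\}}$. The number with the smaller exponent therefore has mantissa at least $\xi/(\xi'-\xi)\geq2^E$.
\end{remark}

We first describe the idea for $d=3$. The critical point equations of $\sum_i(-1)^iy_i^2y_{i+1}$ read $y_{i-1}^2=2y_iy_{i+1}$. Read forward, each equation roughly squares and inverts the ratio of consecutive variables, so a single variable suffices to double the logarithm of this ratio. Read backward, each equation takes a geometric mean. If the last two variables are large, then all of them are large, and errors of order $\sqrt n$ are negligible.

To make the last two variables large, we need a few equations that the tolerance $\theta\sqrt n$ cannot absorb. Their multipliers have to be sums of many variables, and we have no variables to spare. We therefore write the $y_i$ as differences, and reuse the same variables to form these sums.

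\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, $n$ is sufficiently large and implied constants depend only on $d$ and $\theta$. Let
\[
\sigma=\frac{1+\theta}2,\qquad m=\left\lceil\frac{\log_2\log_2n+3}{1-\sigma}\right\rceil,
\]
and let $N$ be the largest odd integer with $N+2dm+2\leq n$. Split $\{1,\dots,N\}$ into consecutive intervals $G_1,\dots,G_m$, each with at least $\lfloor N/m\rfloor$ elements, and let $j(i)$ be the index of the interval that contains $i$. The variables are
\[
x_1,\dots,x_N,\qquad \lambda,\ s,\qquad\text{and}\qquad
u_j,\ \ a_{j,1},\dots,a_{j,d},\ \ b_{j,1},\dots,b_{j,D}\quad(j=1,\dots,m).
\]
There are $N+2dm+2$ of them. If one of the $n$ variables is left over, $p$ does not depend on it. With $u_0=0$, define
\[
y_i=x_i-a_{j(i),d},\qquad P_i=\prod_{k=1}^{D}(x_i-a_{j(i),k}),\qquad
w_j=\sum_{i\in G_j}x_i,\qquad q_j=1+u_{j-1}+u_{j-1}^2-u_j,
\]
and let
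\begin{align*}
c&=P_1y_1+\sum_{i=1}^{N-1}(-1)^iP_i\,y_{i+1},\\
p&=c+\sum_{j=1}^mw_jq_j+\sum_{j=1}^m\sum_{k=1}^{D}b_{j,k}(a_{j,k}-a_{j,d})
+\lambda(y_N-u_m)+s(y_{N-1}-u_m)-s^3.
\end{align*}
The polynomial $p$ has degree $d$.

\medskip\noindent\emph{Proof of $(i)$.}
The six summands of $p$ have no monomial in common, and the last five have coefficients in $\{-1,0,1\}$. It remains to consider $c$. Each product $P_iy_{i+1}$ has coefficients in $\{-1,0,1\}$. A monomial of this product that involves an $x$-variable is of one of three kinds:
\begin{itemize}
\item it contains both $x_i$ and $x_{i+1}$;
\item its only $x$-variable is $x_i$, and it contains some $a_{j,d}$;
\item its only $x$-variable is $x_{i+1}$, and it contains no $a_{j,d}$.
\end{itemize}
Such a monomial therefore determines $i$. Next, $P_1y_1=P_1x_1-P_1a_{1,d}$. The monomials of $P_1x_1$ occur nowhere else, and $-P_1a_{1,d}$ cancels against the term $P_1a_{1,d}$ of $-P_1y_2$. Finally, the indices $i\geq2$ that produce a given monomial in the $a$-variables alone form an interval. Their contributions alternate in sign, so they sum to $-1$, $0$, or $1$.

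\medskip\noindent\emph{Proof of $(ii)$.}
Let $\alpha_{j,k}=a_{j,k}-a_{j,d}$ for $k\leq D$. The linear map $(x,a)\mapsto(y,\alpha,w)$ is invertible, because
\begin{equation}\label{eq:anchor}
|G_j|\,a_{j,d}=w_j-\sum_{i\in G_j}y_i.
\end{equation}
For this part only, we use the coordinates $(y,\alpha,w,b,u,\lambda,s)$, in which $c$ depends only on $(y,\alpha)$.

Set $\alpha=0$, choose $u$ so that $q_1=\dots=q_m=0$, and set $y_N=u_m$, which is positive. The derivatives of $p$ with respect to $b$, $w$, and $\lambda$ then vanish, and $c=y_1^d+\sum_i(-1)^iy_i^Dy_{i+1}$. Suppose that the $y_i$ are positive, with ratios $r_i=y_{i+1}/y_i$. The derivatives with respect to $y_1,\dots,y_{N-2}$ vanish exactly when
\begin{equation}\label{eq:ratios}
r_1=\frac dD,\qquad r_i=\frac{1}{D\,r_{i-1}^{D}}\quad(i=2,\dots,N-2).
\end{equation}
The solution of this recurrence is given by
\[
\log r_i+\frac{\log D}{d}=(-D)^{i-1}\ell^*,\qquad\text{where }\ \ell^*=\log\frac dD+\frac{\log D}d>0.
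\]
Since $N-2$ is odd, $r_{N-2}\geq r_1>1$. The derivatives with respect to $s$ and $y_{N-1}$ vanish when $y_{N-1}=u_m+3s^2$ and
\[
D\,u_m(u_m+3s^2)^{D-1}-\left(\frac{u_m+3s^2}{r_{N-2}}\right)^{D}+s=0.
\]
The left-hand side is positive at $s=0$ and tends to $-\infty$ as $s\to\infty$. We take $s$ to be a root. This determines $y_{N-1}$, and then $y_{N-2},\dots,y_1$ through \eqref{eq:ratios}.

We now choose $\lambda$ to cancel the derivative with respect to $y_N$, and $b$ to cancel those with respect to $\alpha$. Since $\partial q_j/\partial u_j=-1$, we can choose $w_m,\dots,w_1$ in turn to cancel those with respect to $u_m,\dots,u_1$. These choices do not affect the equations already satisfied, so we have found a critical point.

\medskip\noindent\emph{Proof of $(iii)$.}
Return to the original coordinates and consider a point with $\|\nabla p\|\leq\theta\sqrt n$. In particular, every partial derivative has absolute value at most $\sqrt n$. Let $E'=\frac12\ell^*D^{N-2}$. We prove three claims:
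\[
(i')\ \ u_m\geq n^4,\qquad
(ii')\ \ y_N\geq1\ \text{ and }\ y_{N-1}\geq e^{E'}y_N,\qquad
(iii')\ \ a_{m,d}\geq y_{N-1}.
\]
Since $N=n-O(\log\log n)$, we have $E'\geq E$ for a suitable $C$. The claims then give $(iii)$ with $\xi=a_{m,d}$ and $\xi'=x_N=\xi+y_N$.

To see $(i')$, let $v_j$ be the vector with a one in the positions of $x_i$, $i\in G_j$, and of $a_{j,1},\dots,a_{j,d}$, and zeros elsewhere. Translation along $v_j$ leaves every $y_i$, $P_i$, and $\alpha_{j',k}$ unchanged, so $\langle\nabla p,v_j\rangle=|G_j|q_j$. The vectors $v_j$ are orthogonal, and hence
\[
\sum_{j=1}^m\frac{|G_j|^2}{|G_j|+d}\,q_j^2\leq\|\nabla p\|^2\leq\theta^2n.
\]
Each weight on the left is at least $|G_j|-d\geq(1-o(1))n/m$. As $\theta<\sigma$, we get $\sum_jq_j^2\leq\sigma^2m$, and in particular $|q_j|\leq\sqrt m$.

Let $h=\lceil\sigma m\rceil$. Summing the inequalities $u_j-u_{j-1}\geq1-q_j$ and using Cauchy--Schwarz,
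\[
u_h\geq h-\sigma\sqrt{hm}\geq(1-\sqrt\sigma)\,h\geq\max\{2,\sqrt m\}.
\]
The last step holds because $m\to\infty$ with $n$. Whenever $u_{j-1}\geq\sqrt m$, we have
\[
u_j=u_{j-1}^2+(1+u_{j-1}-q_j)\geq u_{j-1}^2.
\]
By induction, $u_m\geq2^{2^{m-h}}$. Since $m-h\geq\log_2\log_2n+2$, this proves $(i')$.

To see $(ii')$, note that the derivatives with respect to $b$, $\lambda$, and $s$ give
\[
|\alpha_{j,k}|\leq\sqrt n,\qquad|y_N-u_m|\leq\sqrt n,\qquad|y_{N-1}-u_m-3s^2|\leq\sqrt n.
\]
By $(i')$, it follows that $y_N,y_{N-1}\geq n^2$ and $|s|\leq y_{N-1}$. Write $P_i'=\partial P_i/\partial x_i$. Each factor of $P_i$ is within $\sqrt n$ of $y_i$, so
\begin{equation}\label{eq:P}
|y_i|\geq n^2\quad\Longrightarrow\quad
P_i=y_i^D\bigl(1+O(1/n)\bigr)\ \text{ and }\ P_i'=Dy_i^{D-1}\bigl(1+O(1/n)\bigr).
\end{equation}
For $2\leq i\leq N-1$, we have
\[
\frac{\partial p}{\partial x_i}=(-1)^i\bigl(P_i'y_{i+1}-P_{i-1}\bigr)+q_{j(i)}+
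\begin{cases}s&\text{if }i=N-1,\\0&\text{otherwise.}\end{cases}
\]
Suppose that $|y_i|,|y_{i+1}|\geq n^2$. Then $\partial p/\partial x_i$, $q_{j(i)}$, and (for $i=N-1$) $s$ are all $O(|y_i|^{D-1}|y_{i+1}|/n)$. Therefore
\[
P_{i-1}=Dy_i^{D-1}y_{i+1}\bigl(1+O(1/n)\bigr).
\]
In particular, $(|y_{i-1}|+\sqrt n)^D\geq|P_{i-1}|\geq\frac32n^{2D}$, which forces $|y_{i-1}|\geq n^2$. By downward induction, $|y_i|\geq n^2$ for all $i$. Applying \eqref{eq:P} to $P_{i-1}$, we obtain
\begin{equation}\label{eq:chain}
y_{i-1}^D=Dy_i^{D-1}y_{i+1}\bigl(1+O(1/n)\bigr),\qquad i=2,\dots,N-1,
\end{equation}
uniformly in $i$. Moreover, $\partial p/\partial x_1=P_1'(y_1-y_2)+P_1+q_1$, so \eqref{eq:P} gives $y_2/y_1=d/D+O(1/n)$.

Let $\ell_i=\log|y_{i+1}/y_i|+(\log D)/d$. We have shown that $\ell_1=\ell^*+O(1/n)$ and that $\ell_i=-D\ell_{i-1}+e_i$ for $2\leq i\leq N-1$, where $e_i=O(1/n)$. As $N-2$ is odd,
\[
\ell_{N-1}=(-D)^{N-2}\Bigl(\ell_1+\sum_{i=2}^{N-1}(-D)^{1-i}e_i\Bigr)
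=-D^{N-2}\bigl(\ell^*+O(1/n)\bigr)\leq-E'.
\]
This proves $(ii')$.

To see $(iii')$, we use the derivatives
\[
\frac{\partial p}{\partial x_N}=P_{N-1}+q_m+\lambda,\qquad
\frac{\partial p}{\partial u_m}=-w_m-\lambda-s.
\]
Adding them gives $w_m=P_{N-1}-s+O(\sqrt n)\geq\frac12y_{N-1}^2$. Since $2D\leq2^D$, equation \eqref{eq:chain} implies $|y_{i-1}|\leq2\max\{|y_i|,|y_{i+1}|\}$. Thus $|y_i|\leq2^ny_{N-1}$ for all $i$. By \eqref{eq:anchor},
\[
|G_m|\,a_{m,d}\geq\tfrac12y_{N-1}^2-n2^ny_{N-1}\geq n\,y_{N-1},
\]
where the last step uses $y_{N-1}\geq e^{E'}$. As $|G_m|\leq n$, claim $(iii')$ follows.
\end{proof}

\section{Upper Bound on the Size of Approximate Critical Points}\label{sec:upper}

The construction of the previous section multiplies the number of bits by $d-1$ with almost every variable. One might hope to do better with a degenerate polynomial, whose real critical points are singular points of a complex critical set of high dimension. The next theorem shows that this cannot raise the exponential rate.

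\begin{theorem}\label{thm:upper}
Let $p$ be a real $n$-variate polynomial of degree $d\geq3$. Then,
\begin{enumerate}[(i)]
\item the set of critical points of $p$ has at most $(d-1)^n$ connected components,
\item if the coefficients of $p$ are integers of absolute value at most $H$, each of these components contains a point $x$ with
\[
\log\|x\|\leq(n+1)(d-1)^n\log\bigl(2dH(n+1)^{2d}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part $(i)$ holds with equality for $p(x)=\sum_if(x_i)$, where $f$ has degree $d$ and $f'$ has $d-1$ distinct real roots. For fixed $d$ and $H=1$, Theorem~\ref{thm:lower} shows that part $(ii)$ is tight up to a factor of $n(\log n)^{O(1)}$.
\end{remark}

We prove Theorem~\ref{thm:upper} through two lemmas. The first gives an optimality condition for the point of a component that is nearest to a given point $a$. The second turns this condition into a polynomial equation for the distance from $a$ to the component.

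\subsection{A multiplier rule on the set of critical points}

The usual Lagrange conditions for minimizing $g$ subject to $\nabla p=0$ have $n$ multipliers and require a constraint qualification. The following condition has a single multiplier and always holds.

\begin{lemma}\label{lem:rule}
Let $p$ and $g$ be real $n$-variate polynomials, with $p$ nonconstant. Let $x^*$ be a local minimizer of $g$ on $\{x\in\R^n:\nabla p(x)=0\}$. Then there are sequences $z_k\in\C^n$ and $\lambda_k\in\C$ such that
\[
z_k\to x^*\qquad\text{and}\qquad\lambda_k\nabla p(z_k)\to\nabla g(x^*).
\]
\end{lemma}

\begin{remark}
The points $z_k$ cannot always be taken real. The origin is the only critical point of $p=x_2^3+3x_1^2x_2$, so the lemma applies with $g=x_1$. However, $|\partial p/\partial x_1|\leq\partial p/\partial x_2$ on $\R^2$, so multiples of real gradients stay away from $(1,0)$.
\end{remark}

The proof uses four known facts about vanishing cycles. For a complex of sheaves $\F$ on $\C^n$ and a compact set $M$, we write $H^k(M;\F)$ for the hypercohomology of the restriction of $\F$ to $M$. The \emph{Milnor fiber} of $p$ at a point $z$ with $p(z)=0$ is $B\cap p^{-1}(t)$, where $B\subset\C^n$ is a small ball centered at $z$ and $t\neq0$ is sufficiently small. Moving $t$ once around zero defines the \emph{monodromy} on its cohomology.

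\begin{enumerate}[(F1)]
\item The vanishing cycle complex $\F$ of $p$, with complex coefficients and extended by zero from $p^{-1}(0)$ to $\C^n$, is constructible and has a monodromy automorphism $\tau$. If $p(z)=0$, then $H^*(\{z\};\F)$ is the reduced cohomology of the Milnor fiber at $z$, and $\tau$ acts on it as the monodromy. These groups vanish unless $p(z)=0$ and $\nabla p(z)=0$ \citep[Section~4.2]{Dimca}.

\item If $p(z)=0$ and $\nabla p(z)=0$, then the alternating sum of the traces of the monodromy on the unreduced cohomology of the Milnor fiber at $z$ is zero. The critical point need not be isolated \citep{AC}.

\item Every pair $(z,\zeta)$ in the microsupport (or characteristic variety) of $\F$ is a limit of pairs $(z_k,\lambda_k\nabla p(z_k))$ with $z_k\in\C^n$ and $\lambda_k\in\C$ \citep{Ginsburg,BMM}.

\item Let $g$ be a polynomial with $g(z)=0$, and suppose that $(z,\nabla g(z))$ is not in the microsupport of $\F$. Then $\F$ has no vanishing cycles along $g$ at $z$ \citep[Section~8.6]{KS}. That is, for every sufficiently small closed ball $B$ centered at $z$ and every $t\neq0$ that is sufficiently small given $B$, both restriction maps
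\[
H^*(\{z\};\F)\longleftarrow H^*(B;\F)\longrightarrow H^*(B\cap g^{-1}(t);\F)
\]
are isomorphisms.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Subtracting constants, we may assume that $p(x^*)=g(x^*)=0$. Let
\[
Z=\{z\in\C^n:\ p(z)=0,\ \nabla p(z)=0\}.
\]
Suppose that the sequences do not exist. By (F3), the pair $(x^*,\nabla g(x^*))$ is not in the microsupport of $\F$. Choose a ball $B$ centered at $x^*$ and a \emph{negative real} number $t$ as in (F4), with $B$ so small that $g\geq0$ on $Z\cap B\cap\R^n$. Let $M=B\cap g^{-1}(t)$. We reach a contradiction by showing that the Euler characteristic $\chi(Z\cap M)$ is $(i')$ equal to one and $(ii')$ even.

To see $(i')$, define, for a compact semialgebraic set $A\subset\C^n$,
\[
L(A)=\sum_k(-1)^k\operatorname{tr}\bigl(\tau\mid H^k(A;\F)\bigr).
\]
By (F1), $L(\{z\})=0$ for $z\notin Z$. By (F1) and (F2), $L(\{z\})=-1$ for $z\in Z$, since passing to reduced cohomology lowers the alternating trace by one. The restriction maps in (F4) commute with $\tau$, so
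\[
L(M)=L(\{x^*\})=-1.
\]
Now triangulate $M$ so that $Z\cap M$ is a subcomplex and the cohomology sheaves of $\F$ are constant on each open simplex $\Delta$. Pick a point $z_\Delta$ in each open simplex. The compactly supported hypercohomology of $\Delta$ is $H^*(\{z_\Delta\};\F)$, shifted by $\dim\Delta$. Alternating traces are additive in long exact sequences, so filtering $M$ by its skeleta gives
\[
L(M)=\sum_\Delta(-1)^{\dim\Delta}L(\{z_\Delta\})=-\sum_{\Delta\subset Z}(-1)^{\dim\Delta}=-\chi(Z\cap M).
\]
This proves $(i')$.

To see $(ii')$, note that $p$, $g$, $x^*$, and $t$ are real. Complex conjugation is therefore an involution of the compact polyhedron $Z\cap M$. A fixed point would be a point of $Z\cap B\cap\R^n$ with $g=t<0$, and there is none. By the Lefschetz fixed point theorem, the alternating trace of this involution on the rational homology of $Z\cap M$ is zero. All eigenvalues of an involution are $\pm1$, so this alternating trace has the same parity as $\chi(Z\cap M)$. This proves $(ii')$.
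\end{proof}

\subsection{Number and location of the components}

We recall the properties of the resultant that we need. Let $f_0,\dots,f_n$ be forms of degrees $d_0,\dots,d_n$ in $n+1$ variables. Their resultant $\Res(f_0,\dots,f_n)$ is an integer polynomial in their coefficients, and it vanishes exactly when the forms have a common nonzero complex root. It is homogeneous of degree $\nu_i=\prod_{j\neq i}d_j$ in the coefficients of $f_i$ \citep[Chapter~3]{CLO}. Its own coefficients have absolute value at most $\prod_iN_i^{\nu_i}$, where $N_i$ is the number of monomials of degree $d_i$ \citep[Theorem~1.1]{Sombra}. Writing $\|f_i\|_1$ for the sum of the absolute values of the coefficients of $f_i$, we therefore have
\begin{equation}\label{eq:res}
|\Res(f_0,\dots,f_n)|\leq\prod_{i=0}^n\bigl(N_i\|f_i\|_1\bigr)^{\nu_i}.
\end{equation}

For a nonzero polynomial $Q$ and a variable $v$, we let $[Q]_v$ be the result of dividing $Q$ by the largest possible power of $v$ and then setting $v=0$. This polynomial is nonzero, and its coefficients are among those of $Q$.

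\begin{lemma}\label{lem:dist}
Let $p$ be a real $n$-variate polynomial of degree $d\geq3$. There is a nonzero real polynomial $Q(T,a_1,\dots,a_n)$, of degree at most $D^n$ in $T$, such that
\begin{equation}\label{eq:dist}
Q\bigl(\dist(a,K)^2,a\bigr)=0
\end{equation}
for every $a\in\R^n$ and every connected component $K$ of the set of critical points of $p$. If the coefficients of $p$ are integers of absolute value at most $H$, then those of $Q$ are integers of absolute value at most
\[
\rho=\bigl(2dH(n+1)^{2d}\bigr)^{(n+1)D^n}.
\]
\end{lemma}

\begin{proof}
Consider the following forms in $(x_0,x_1,\dots,x_n)$, with parameters $T$, $a$, $\delta$, and $\eta$:
\begin{align*}
f_0&=\sum_{i=1}^n(x_i-a_ix_0)^2-Tx_0^2,\\
f_i&=x_0^D\,\frac{\partial p}{\partial x_i}\Bigl(\frac x{x_0}\Bigr)-\delta\,x_0^{D-1}(x_i-a_ix_0)+\eta\,x_i^D,\qquad i=1,\dots,n.
\end{align*}
Let $R(T,a,\delta,\eta)$ be their resultant. Here $\nu_0=D^n$ and $\nu_i=2D^{n-1}$ for $i\geq1$, so $R$ has degree at most $D^n$ in $T$. The coefficient of $\eta^{\nu_1+\dots+\nu_n}$ in $R$ is $\Res(f_0,x_1^D,\dots,x_n^D)$, which is nonzero when $T\neq\sum_ia_i^2$. Thus $R\neq0$, and we can define
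\[
R_1=[R]_\eta,\qquad Q=[R_1]_\delta.
\]

We first claim that, for all $z\in\C^n$ and $\delta\in\C\setminus\{0\}$,
\begin{equation}\label{eq:R1}
R_1\Bigl(\sum_{i}(z_i-a_i)^2,\ a,\ \delta\Bigr)=0,\qquad\text{where } a=z-\frac{\nabla p(z)}\delta.
\end{equation}
By continuity, it suffices to prove this on the dense set of pairs $(z,\delta)$ for which $\nabla^2p(z)-\delta I$ is invertible. Fix such a pair and the corresponding $a$. The point $(1,z)$ solves $f_1=\dots=f_n=0$ when $\eta=0$. By the implicit function theorem, there are solutions $(1,z(\eta))$ for all small $\eta$, with $z(\eta)\to z$ as $\eta\to0$. Hence
\[
R\Bigl(\sum_i(z_i(\eta)-a_i)^2,\ a,\ \delta,\ \eta\Bigr)=0.
\]
Dividing by the largest power of $\eta$ that divides $R$ and letting $\eta\to0$ gives \eqref{eq:R1}.

We next prove \eqref{eq:dist}. A component $K$ is closed and has empty interior, so by continuity we may assume that $a\notin K$. Let $x^*$ be a point of $K$ nearest to $a$. A real algebraic set has finitely many components, so $x^*$ is a local minimizer of $g(x)=\frac12\sum_i(x_i-a_i)^2$ on the whole set of critical points. Lemma~\ref{lem:rule} gives sequences with
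\[
z_k\to x^*\qquad\text{and}\qquad\lambda_k\nabla p(z_k)\to x^*-a\neq0.
\]
Since $\nabla p(z_k)\to0$, we have $|\lambda_k|\to\infty$. Thus
\[
\delta_k=1/\lambda_k\to0\qquad\text{and}\qquad z_k-\nabla p(z_k)/\delta_k\to a.
\]
We apply \eqref{eq:R1} to $(z_k,\delta_k)$, after dividing $R_1$ by the largest power of $\delta$ that divides it. Letting $k\to\infty$ yields $Q(\|x^*-a\|^2,a)=0$, which is \eqref{eq:dist}.

Finally, suppose that $p$ has integer coefficients of absolute value at most $H$. Then $R$ has integer coefficients. By Cauchy's integral formula, they are bounded by the maximum of $|R|$ over complex parameters of modulus one. For such parameters, $N_0\leq(n+1)^2$ and $\|f_0\|_1\leq4n+1$, while
\[
N_i\leq(n+1)^D,\qquad\|f_i\|_1\leq dH(n+1)^D+3\qquad(i=1,\dots,n).
\]
Each product $N_i\|f_i\|_1$ is therefore at most $2dH(n+1)^{2d}$. Also, $\sum_i\nu_i=D^n+2nD^{n-1}\leq(n+1)D^n$. By \eqref{eq:res}, the coefficients of $R$, and hence those of $Q$, have absolute value at most $\rho$.
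\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Q$ be the polynomial of Lemma~\ref{lem:dist}.

To prove $(i)$, we first observe that the points equidistant from two distinct components $K,K'$ form a closed set with empty interior. Indeed, let $a$ be such a point, let $x\in K$ be nearest to $a$, and let $a'$ lie strictly between $a$ and $x$. Apart from $x$ itself, the closed ball centered at $a'$ with radius $\|x-a'\|$ lies in the open ball centered at $a$ with radius $\|x-a\|$. It therefore misses $K'$, and so $\dist(a',K')>\dist(a',K)$.

The set of $a\in\R^n$ for which $Q(\cdot,a)$ is the zero polynomial is also closed with empty interior. Finitely many such sets cannot cover $\R^n$. Hence there is a point $a$ whose distances to the components are pairwise distinct and for which $Q(\cdot,a)\neq0$. The squares of these distances are roots of $Q(\cdot,a)$, so there are at most $D^n$ of them.

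To prove $(ii)$, fix a component $K$. For $a_1\neq0$, divide \eqref{eq:dist} by the largest power of $a_1$ that divides $Q$, and let $a_1\to0$. The function $\dist(\cdot,K)$ is continuous, so \eqref{eq:dist} holds for $[Q]_{a_1}$ on the hyperplane $a_1=0$. Repeating this for $a_2,\dots,a_n$ gives a nonzero polynomial in $T$ that vanishes at $\dist(0,K)^2$. Its coefficients are integers of absolute value at most $\rho$. Cauchy's bound on the roots of a polynomial gives $\dist(0,K)^2\leq1+\rho\leq\rho^2$, which is $(ii)$.
\end{proof}

Together, the two theorems determine the worst-case size up to a polynomial factor.

\begin{corollary}\label{cor:main}
Fix an integer $d\geq3$ and a scalar $\theta\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $n$ and all $\epsilon$ with $2^{-(d-1)^n}\leq\epsilon\leq\theta\sqrt n$,
\[
\frac{(d-1)^n}{(\log n)^C}\ \leq\ S_d(n,\epsilon)\ \leq\ C\,n^2(d-1)^n\log n.
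\]
In particular, $S_d(n,\epsilon)^{1/n}\to d-1$ as $n\to\infty$, uniformly over this range of $\epsilon$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and Remark~\ref{rem:float}. For the upper bound, it suffices to consider $\epsilon=2^{-D^n}$. Theorem~\ref{thm:upper} with $H=1$ gives a critical point $x^*$ with $\|x^*\|\leq\rho$, where $\log\rho=O(nD^n\log n)$. On the ball of radius $\rho+1$ centered at the origin, the Hessian of $p$ has norm at most $\kappa=nd^2(n+1)^d(\rho+1)^d$.

Let $k$ be the least integer with $\sqrt n\,2^{-k}\leq\epsilon/\kappa$, and round each coordinate of $x^*$ to a nearest multiple of $2^{-k}$. The resulting point is within distance $\epsilon/\kappa\leq 1$ of $x^*$, so its gradient has norm at most $\epsilon$. Each of its $n$ coordinates has $O(k+\log\rho)=O(nD^n\log n)$ bits.
\end{proof}

\subsubsection*{Discussion around Corollary~\ref{cor:main}.}
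For the polynomials considered here, there is almost no worst-case trade-off between accuracy and size. Take a cubic with coefficients in $\{-1,0,1\}$ that has a critical point. Gradient norm $\sqrt n$ is achieved by the origin. Gradient norm $0.99\sqrt n$ can cost $2^n$ bits, up to a polynomial factor. One further polynomial factor is always enough to reach gradient norm $2^{-2^n}$. The lower bound is unconditional, and it applies to the running time of any algorithm that prints its answer with fractions or floating-point numbers.

Our results leave two questions open. First, the polynomials of Theorem~\ref{thm:lower} are unbounded below, and we do not know the exponential rate for lower bounded polynomials. Second, our lower bound does not cover implicit descriptions of a point, such as arithmetic circuits. We do not know whether every cubic with a critical point has approximate critical points that are computed by circuits of polynomial size.

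\end{document}
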